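# Backtracking Gradient Descent can be trapped by deleting a set of dimension zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Riemannian Backtracking Gradient Descent on $\mathbb R^m\setminus E$, where $m\ge2$ and $E$ is closed. As proposed by Truong, each step must be shorter than half the distance to $E$. If $f$ is smooth on $\mathbb R^m$ and $\mathcal H^{m-1}(E)=0$, then almost no gradient line of $f$ meets $E$. We show that the algorithm behaves differently.

**Theorem.** Let $f(x)=\sum_i(x_i^2/2+x_i^4/4)$, or let $m=2$ and $f(x)=x_1^2+2x_2^2$. There is a compact set $E$ of Hausdorff dimension zero such that, for every choice of the hyperparameters, the algorithm converges to non-critical points from a non-empty open set of initial points. If the hyperparameters are fixed first, $E$ can be a convergent sequence with its limit, or a $C^\infty$ arc.

The same holds for every smooth function which satisfies a generic rank condition at one point. In the other direction, for $C^2$ functions and almost every initial learning rate, deleting a finite set causes such convergence only from a null set. For $C^2$ functions with bounded Hessian, we give another step rule, with the same bound on the steps, for which this is true of every closed $E$ with $\mathcal H^{m-1}(E)=0$.

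## 0.1. Introduction

Iterative optimisation methods are often run on a space which is not complete. There may be constraints, or points where the formula for the cost function cannot be evaluated. A common remedy is to shorten the steps near the missing points. One then wants to know whether this can stop the algorithm too early.

Truong [T2] defined Backtracking Gradient Descent (GD) and its Local version on an arbitrary Riemannian manifold $X$, with steps shorter than $r(x)/2$. Here $r$ is the radius of a Strong local retraction, for instance the injectivity radius. Theorem 0.1 of [T2] treats Morse functions, with random hyperparameters and a random initial point. It states that the Local version either converges to a local minimum or leaves every compact subset of $X$.

One application in [T2], going back to [T1], is to delete an exceptional null set $E\subset\mathbb R^m$ and take $X=\mathbb R^m\setminus E$ and $r(x)=\operatorname{dist}(x,E)$. The second alternative then includes convergence to a point of $E$.

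Can this alternative be discarded when $E$ is small enough? We consider the most favourable case, in which $f$ is smooth across $E$. We say that a sequence **jams** if it converges in $\mathbb R^m$ to a point where $\nabla f\ne0$. A hypersurface can obviously cause jamming. But if $\mathcal H^{m-1}(E)=0$, the gradient lines through $E$ fill a null set. Moreover, the steps near $E$ are tiny, so the algorithm follows the gradient flow closely there. This suggests that such sets are harmless.

Here is the closest earlier work.

- Convergence to non-stationary points at a constraint boundary was found by Wolfe [W] for feasible direction methods, and by Wächter and Biegler [WB] for interior point methods. There the obstacle has codimension one.
- Levin, Kileel and Boumal [LKB] found such convergence on bounded-rank matrices. There the limit is a singular point of the feasible set, and the Riemannian gradient tends to zero.
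- Muşat and Boumal [MB] proved saddle avoidance for a modified Armijo search, for almost every initial learning rate. Their retractions are defined on the whole tangent bundle, so no radius limits the steps.

We know of no earlier example of jamming from an open set, for a smooth cost function, caused by deleting an $\mathcal H^{m-1}$-null set. The following two statements summarise our results.

**Theorem 0.1.** *Let $m\ge2$ and $f(x)=\sum_i(x_i^2/2+x_i^4/4)$, or let $m=2$ and $f(x)=x_1^2+2x_2^2$. There is a compact set $E$ of Hausdorff dimension $0$ such that, for **every** choice of the hyperparameters, Backtracking GD on $\mathbb R^m\setminus E$ jams from a non-empty open set. For hyperparameters fixed in advance, $E$ can be a convergent sequence with its limit, or a $C^\infty$ arc.*

**Theorem 0.2.** *Let $f\in C^2(\mathbb R^m)$, $m\ge2$, and let $E$ be finite. Fix the hyperparameters other than the initial learning rate $\delta_0$. For almost every $\delta_0$, Backtracking GD on $\mathbb R^m\setminus E$ jams only from a null set.*

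These are special cases of Theorems 0.8 and 0.10. They do not contradict [T2]. They show that its second alternative can have positive probability even for a strongly convex function and a deleted set of dimension zero, however the hyperparameters are drawn.

Subsection 0.2 describes a gradient step in flow coordinates, and Subsection 0.3 recalls the algorithms. Subsection 0.4 contains the main results and their proofs. We end with some open questions.

**Remarks.** The mechanism is as follows. A gradient step drifts off a curved gradient line, at a speed proportional to the learning rate. The learning rate jumps when the distance to $E$ crosses certain values. A curve of deleted points beside the orbits can therefore push them together, or split them in two. We use the first effect to focus orbits, and the second to sort them by their hyperparameters.

Several ingredients are classical. The drift is the first term of the modified equation of Euler's method [HLW]. The focusing is a sliding motion in the sense of Filippov [F]. Our rank condition is the usual controllability condition for a linear time-varying system. Tsujii [Ts] used discontinuities to concentrate an open set of orbits of a piecewise expanding map.

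## 0.2. Preliminaries on gradient steps

Throughout, $m\ge2$. In this subsection $f$ is $C^\infty$. Put
$$V=-\nabla f,\qquad W=\nabla^2f\,\nabla f,\qquad \operatorname{ad}_VW=[V,W].$$
Thus $V$ and $W$ are the velocity and the acceleration of the gradient flow.

**Definition (Twisted point).** A point $p$ is *twisted* if $V,W,\operatorname{ad}_VW,\dots,\operatorname{ad}_V^{m-2}W$ are linearly independent at $p$.

**Example 0.3.** 1) For $m=2$, a point is twisted exactly when it is non-critical and its gradient line has non-zero curvature there. For $x_1^2+2x_2^2$, this means $x_1x_2\neq0$.

2) Let $f=\sum g(x_i)$ with $g(x)=x^2/2+x^4/4$, and let $D=g'\,d/dx$. The $i$-th component of $\operatorname{ad}_V^lW$ is $(-1)^lg'(x_i)(D^lg'')(x_i)$. Here $D^lg''$ is a polynomial of degree exactly $l+1$ in $x^2$. By Vandermonde's formula, $x$ is twisted when the $|x_i|$ are non-zero and distinct.

3) By 2), the determinant in the definition is a non-zero polynomial in the derivatives of $f$ at $p$. So a given point is twisted for an open dense set of smooth functions.

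Near a twisted point $p$, choose coordinates $x=\Phi(t,y)$, with $y\in\mathbb R^{m-1}$, such that $\Phi(0,0)=p$ and $V=\partial_t$. We call $t$ the *time*. The point $x+\delta V(x)$ differs from the time-$\delta$ flow of $x$ by $-\frac12\delta^2W(x)+O(\delta^3)$. Let $w(t,y)$ be the $y$-component of $-\frac12W$. A step with learning rate $\delta$ then reads
$$t\mapsto t+\delta+O(\delta^2),\qquad y\mapsto y+\delta^2w(t,y)+O(\delta^3).$$
We join consecutive iterates by segments in these coordinates. An orbit becomes a function $y(t)$, which on each step satisfies
$$\dot y=\delta\,w(t,y)+O(\delta^2).\tag{1}$$

**Lemma 0.4.** *For $(t,y)$ near $0$ and small $\epsilon>0$, the vectors $w(t+i\epsilon,y)$, $1\le i\le m-1$, form a basis of $\mathbb R^{m-1}$. The dual basis satisfies $|\lambda_i|\le\epsilon^{-m}$.*

*Proof.* Since $\operatorname{ad}_V=\partial_t$, the vectors $\partial_t^lw$, $0\le l\le m-2$, form a basis near $0$. As $\epsilon\to0$, they are uniform limits of $\epsilon^{-l}$ times the $l$-th finite differences of the given vectors. Hence every unit vector is a combination of the given vectors, with coefficients $O(\epsilon^{-(m-2)})$. ∎

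Once a base point $y_0$ is chosen, we write $w(t)=w(t,y_0)$ and
$$\|Z\|_t=\frac{|P_t\,\partial_y\Phi(t,y_0)Z|}{2|\nabla f(\Phi(t,y_0))|},\qquad Z\in\mathbb R^{m-1}.$$
Here $P_t$ is the orthogonal projection onto $V(\Phi(t,y_0))^\perp$. This norm comes from an inner product $\langle\cdot,\cdot\rangle_t$ which is smooth in $t$. It is uniformly equivalent to $|Z|$.

## 0.3. (Local-) Backtracking GD outside a closed set

Let $f\in C^2(\mathbb R^m)$, and let $E\ne\emptyset$ be closed. On $X=\mathbb R^m\setminus E$ put
$$r(x)=\operatorname{dist}(x,E),\qquad \psi(x)=\frac{r(x)}{2|\nabla f(x)|}\in(0,\infty].$$
Note that $r$ is the injectivity radius of $X$.

**Definition (Backtracking GD [T2]).** Fix $0<\alpha,\beta<1$ and $\delta_0>0$. The update is $x\mapsto x-\delta\nabla f(x)$. Here $\delta$ is the largest of the numbers $\delta_0\beta^j$, $j\ge0$, such that $\delta<\psi(x)$ and
$$f(x-\delta\nabla f(x))-f(x)\le-\alpha\delta|\nabla f(x)|^2.$$

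The Local version replaces the last inequality by $\delta<\alpha/L(x)$, where $L$ is a continuous local Lipschitz bound for $\nabla f$. All our results on Backtracking GD also hold for the Local version, provided that $L$ is bounded on bounded sets. The reason is that we only use the next lemma.

**Definition (Grid rule).** For $\theta=(\beta,\delta_0)$, the *grid rule* chooses the unique $\delta\in\delta_0\beta^{\mathbb Z}$ with $\beta\psi(x)\le\delta<\psi(x)$.

**Lemma 0.5.** *1) Fix the hyperparameters and a bounded set $B$. There is $\rho>0$ such that Backtracking GD agrees with the grid rule at all points of $B\setminus E$ where $\psi<\rho$.*

*2) The limit of a jammed sequence belongs to $E$.*

*3) For every $\beta$ and almost every $\delta_0$, the initial points whose orbits meet a given null set form a null set.*

*Proof.* 1) All sufficiently small $\delta$ are less than $\delta_0$ and pass Armijo's test, or the Local test, uniformly on $B$.

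2) Near a non-critical point of $X$, the step lengths are bounded from below.

3) This is the Fubini argument of [T2, MB]. For each $x$, the determinant of $I-\delta\nabla^2f(x)$ vanishes for only finitely many $\delta$. So for almost every $\delta_0$, each map $\mathrm{id}-\delta_0\beta^j\nabla f$ is a local diffeomorphism outside a null set. Each of their countably many finite compositions therefore pulls null sets back to null sets. ∎

## 0.4. Main results and proofs

We begin with two preparatory results on the grid rule. Fix a twisted point $p$ of a smooth function $f$, and a compact set $\Lambda\subset(0,1)\times(0,\infty)$ of pairs $\theta$. Until the end of Proposition 0.7, the constants in $O(\cdot)$ and $\asymp$ depend only on these data. For small $\epsilon>0$, put
$$a=\epsilon^{5m},\qquad\eta=\epsilon^{12m},\qquad\mu=\epsilon^{20m}.$$

**Definition (Rail).** Choose a time interval $I$ with $a\le|I|\le\epsilon$, called a *slot*. Choose also a base point $y_0$, a *scale* $h=O(\epsilon^{100m})$, and a value $b$ taken by $\beta$ on $\Lambda$. A *rail* is a curve
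$$\Gamma=\{\Phi(t,\,y_0+hc(t)+hn(t)):t\in I\},\qquad \dot c=v\,w(t),\quad c=O(\epsilon),$$
of one of the following three kinds.

- *Idle:* $v=b$ and $n=\sqrt b\,w/\|w\|_t$.
- *Splitting:* $v=(1+b)/2$ and $n=-w/\|w\|_t$.
- *Focusing*, for a linear form $\lambda\ne0$: $v=(1+b)/2$, and $n$ is determined by $\|n\|_t=1$ and $\langle n,\cdot\rangle_t=\kappa(t)\lambda$ with $\kappa>0$. Thus $\kappa\asymp1/|\lambda|$.

The derivatives of $c$ and $n$ of each order are uniformly bounded. We measure the position of $x=\Phi(t,y)$ by
$$Z=(y-y_0)/h-c(t).$$

The *core* of $I$ is obtained by removing an interval of length $\mu$ at each end. A *core point* is a point with $t$ in the core and $|Z|\le\sqrt\epsilon$. We say that $E$ *follows* the rail if $r(x)=\operatorname{dist}(x,\Gamma)+O(h^3)$ at all core points. We say that $\theta$ is *tuned* to the rail at level $j$ if
$$\delta_0\beta^j=h(1+O(\eta)),\qquad\beta=b+O(\eta).$$

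**Lemma 0.6.** *Assume that $E$ follows a rail and that $\theta$ is tuned to it at level $j$. Put $\gamma=(1-b)/2$. For small $\epsilon$, steps of the grid rule which begin at core points have the following properties.*

*1) For an idle rail, $\dot Z=O(\eta)$.*

*2) For the other rails, the learning rate is either $\delta_0\beta^j$ (a long step) or $\delta_0\beta^{j+1}$ (a short step). Moreover $\dot Z=\pm\gamma w(t)+O(\eta)$, with the plus sign for long steps.*

*3) For a focusing rail and a suitable constant $C$, the step is short if $\lambda(Z)>C|\lambda|(|Z|^2+\eta)$. It is long if $\lambda(Z)<-C|\lambda|(|Z|^2+\eta)$.*

*4) For a splitting rail, two consecutive such steps are both long or both short.*

*Proof.* We first show that, at core points,
$$\psi/h=\|Z-n(t)\|_t+hF(t,Z)+O(h^2),\tag{2}$$
where $F$ is bounded in $C^1$.

A point of $\Gamma$ nearest to $x$ has time $t+h\tau$ with $\tau=O(1)$. Take the difference between $x$ and the point of $\Gamma$ at time $t+h\tau$, and divide it by $h$. For fixed curves $c,n$, the result is a smooth function of $(t,Z,\tau,h)$ up to $h=0$, with bounded derivatives. At $h=0$ it equals
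$$\partial_y\Phi\,(Z-n(t))-\tau V.$$
For small $h$, its squared length is therefore uniformly strictly convex in $\tau$ on the relevant bounded range, and the minimum is bounded away from $0$. By the implicit function theorem, the minimum is smooth in $(t,Z,h)$, with bounded derivatives. Now take the square root, divide by $2|\nabla f(x)|$, and expand in $h$. Since $E$ follows $\Gamma$, this gives (2).

In particular $\delta\asymp h$, and (1) gives
$$\dot Z=(\delta/h-v)w(t)+O(h).$$
For an idle rail, $\psi/h=\sqrt b+O(\sqrt\epsilon)$ lies between the consecutive grid values $b+O(\eta)$ and $1+O(\eta)$. Hence $\delta/h=b+O(\eta)$, which proves 1).

For the other rails, $\psi/h=1+O(\sqrt\epsilon)$. Put $G=(\psi-\delta_0\beta^j)/h$. The step is long if $G>0$, and short otherwise. This proves 2).

For a focusing rail, (2) gives $G=-\kappa\lambda(Z)+O(|Z|^2+\eta)$. This proves 3).

For a splitting rail, consider the function $\|Z-n(t)\|_t+hF(t,Z)$. Its $t$-derivative is $O(\sqrt\epsilon)$, because $\|n(t)\|_t\equiv1$. Its $Z$-derivative in the direction $w$ is $\|w\|_t+O(\sqrt\epsilon)$. So a step between core points changes $G$ by
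$$\delta\bigl(\pm\gamma\|w\|_t+O(\sqrt\epsilon)\bigr)+O(h^2).$$
Since $\delta\asymp h$, a long step increases $G$ and a short step decreases it. This proves 4). ∎

The next result is the main construction.

**Proposition 0.7.** *Let $B$ be an open ball centred at $p$, and let $\rho>0$. There is a compact set $E_0\subset B$ of Hausdorff dimension $0$ with the following property.*

*Let $E$ be closed with $E\cap B=E_0$, and let $\theta\in\Lambda$. Then there is a non-empty open subset of $B\setminus E$ whose orbits under the grid rule stay in $B\cap\{\psi<\rho\}$ and converge to points of $E_0$.*

*If $\Lambda$ is one point, this property holds both for a convergent sequence with its limit and for a $C^\infty$ arc.*

*Proof.* Choose a large integer $k_0$. For $k\ge k_0$ put
$$\epsilon_k=k^{-2},\qquad T_{k_0}=0,\qquad T_{k+1}=T_k+m\epsilon_k.$$
The limit $T_\infty$ is as small as we wish. *Generation $k$* occupies the times $[T_k,T_{k+1}]$. When treating it, we write $\epsilon,a,\eta,\mu$ for $\epsilon_k,a_k,\eta_k,\mu_k$. The symbol $o(1)$ refers to $k_0\to\infty$, uniformly in $k\ge k_0$.

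**Step 1: Lanes.** A *lane* of generation $k$ consists of a non-empty compact set $\Theta\subset\Lambda$, an integer $j$ and a base point $y_0$, such that
$$\operatorname{osc}_\Theta\log(\delta_0\beta^j)\le\eta_k.\tag{3}$$
Here $\operatorname{osc}$ denotes the maximum minus the minimum. The *size* $s$ of the lane is the geometric mean of the extreme values of $\delta_0\beta^j$ on $\Theta$.

For generation $k_0$, cut $\Lambda$ by closed squares of side $\eta^2$ in the coordinates $(\log\beta,\log\delta_0)$. There are $O(\epsilon^{-48m})$ pieces. For each piece choose $j=O(\log(1/\epsilon))$ so that $s\asymp\epsilon^{100m}$. Then (3) holds. Place the base points on a line, with spacing $\epsilon^{50m}$ and within $O(\epsilon^{2m})$ of $0$.

Given a lane of generation $k$, choose a value $b$ of $\beta$ on $\Theta$, and put
$$\Delta=\lceil2\log\epsilon/\log b\rceil,\qquad\text{so that } b^\Delta\asymp\epsilon^2.$$
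Over $I=[T_k,T_k+\epsilon]$, lay a splitting rail with base point $y_0$, scale $s$ and $c(T_k)=0$. Define
$$\Theta^+=\{\theta\in\Theta:\log(\delta_0\beta^j/s)\le\eta/10\},\qquad y^+=y_0+s\int_Iw\,dt,$$
$$\Theta^-=\{\theta\in\Theta:\log(\delta_0\beta^j/s)\ge-\eta/10\},\qquad y^-=y_0+sb\int_Iw\,dt.$$
Both sets are non-empty, by the choice of $s$.

For each sign, continue with the base point $y^\pm$ and the scale
$$h=sb^{3m\Delta}\asymp\epsilon^{6m}s.$$
Put $t_i=T_k+i\epsilon$. Let $\lambda_1,\dots,\lambda_{m-1}$ be dual to the vectors $w(t_i,y^\pm)$, as in Lemma 0.4. For $1\le i\le m-1$, lay a focusing rail for $\lambda_i$ over $[t_i,t_i+a]$, and an idle rail over $[t_i+a,t_{i+1}]$. Take $c$ continuous across these slots, with $c(t_1)=0$.

The two *children* of the lane are
$$\bigl(\Theta^\pm,\ j+\Delta,\ y^\pm+hc(T_{k+1})\bigr).$$

**Step 2: The children are lanes.** We claim that
$$\Delta\operatorname{osc}_\Theta\log\beta\le0.3\,\eta_k.\tag{4}$$
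For $k<k_0+10$, this follows from $\operatorname{osc}_\Theta\log\beta\le\eta_{k_0}^2$.

Otherwise, let $j''$ be the level of the ancestor ten generations earlier. Applying (3) to both lanes gives
$$(j-j'')\operatorname{osc}_\Theta\log\beta\le\eta_k+\eta_{k-10}=(2+o(1))\eta_k.$$
The values of $b$ used in these generations all come from one initial square. Hence $j-j''=(10+o(1))\Delta$, and (4) follows.

On $\Theta^\pm$, the oscillation of $\log(\delta_0\beta^j)$ is at most $0.6\eta_k$. By (4), that of $\log(\delta_0\beta^{j+\Delta})$ is at most $0.9\eta_k\le\eta_{k+1}$. So the children satisfy (3). Their sizes are
$$s'\asymp\epsilon^2s.\tag{5}$$
In particular, $s=O(\epsilon_k^{100m})$ in every generation.

By (3) and (4), every $\theta\in\Theta$ is tuned to the splitting rail at level $j$. It is tuned to the other rails of the lane at level $j+3m\Delta$.

**Step 3: The deleted set.** In each rail choose a finite subset which is $h^3$-dense, where $h$ denotes the scale of that rail. Let $E_0$ be the closure of the union of these sets. For large $k_0$ it lies as close to $p$ as we wish.

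By (5), the rails of a lane and of all its descendants satisfy $y-y_0=O(s)$. The part of $E_0$ before time $T_\infty$ is countable. For each $k$, the part at time $T_\infty$ is covered by a fixed multiple of $2^k$ balls of radius
$$O\Bigl(\prod_{k_0\le i<k}Ci^{-4}\Bigr).$$
These radii decrease faster than any exponential. Thus $\dim_HE_0=0$.

We check that $E$ follows every rail. A core point is within $O(h)$ of its own rail. Points of $E_0$ at times outside its slot are at distance at least a constant times $\mu\gg h$. Points outside $B$ are also much further away than $h$.

It remains to consider other rails over the same slot. After a split, $|y^+-y^-|\asymp\epsilon s$. Everything built afterwards lies within $O(\epsilon^2s)$ of $y^+$ or $y^-$ respectively, and has scale $O(\epsilon^2s)$. The initial lanes are likewise separated by much more than their sizes. So distinct rails over one slot are separated by an arbitrarily large multiple of their scales. Hence $E$ follows every rail.

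**Step 4: The orbits.** We say that an orbit with parameter $\theta$ *enters* a lane of generation $k$ if
$$\theta\in\Theta,\qquad|y(T_k)-y_0|\le\epsilon\eta s.\tag{6}$$
We show that such an orbit enters one of the two children, if it reaches time $T_{k+1}$.

As long as $|y-y_0|\le s$, there is a point of $E$ within $O(s)$. So $\delta=O(s)$ and $\dot y=O(s)$. The one step which began in the previous generation has rate $O(s/\epsilon^2)\ll\mu$, and moves $y$ by $O(s^2/\epsilon^4)\ll\mu s$. It follows that $y-y_0=O(\epsilon s)$ throughout the generation.

The steps which do not begin in the core of a slot move $y$ by $O(\mu s)$ in total. At either scale, $s$ or $h$, they change $Z$ by $O(\epsilon^{14m})=o(\epsilon\eta)$. On steps from core points, $\dot Z=O(1)$. In each of the two stages below, $Z$ starts at $O(\epsilon)$ and the stage lasts $O(\epsilon)$. By induction on the steps, $Z$ remains $O(\epsilon)$. So Lemma 0.6 applies to every step which begins in a core.

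*Splitting.* By part 4) of Lemma 0.6, the core steps are all long or all short. At the first of them $Z=O(\epsilon\eta)$, so (2) gives $\psi=s(1+O(\epsilon\eta))$. Therefore $\theta\in\Theta^+$ if the steps are long, and $\theta\in\Theta^-$ if they are short. Integrating part 2) gives, with the corresponding sign,
$$y(t_1)=y^\pm+O(\epsilon\eta s).\tag{7}$$

*Focusing.* Now use the base point $y^\pm$ and the scale $h$, and write $z_i=\lambda_i(Z)$. By (7), initially $Z=O(\epsilon^{6m+1})$, and so $z_i=O(\epsilon a)$.

The steps outside the focusing cores change $Z$ by $O(\eta)$ in total, and these cores have total length $O(a)$. Hence $Z=O(a)$ throughout. The thresholds in part 3) of Lemma 0.6 are thus $O(\epsilon^{-m}a^2)=O(\epsilon^{9m})$.

In the $i$-th focusing core we have $w(t)=w(t_i)+O(a)$. By duality,
$$\dot z_i=\pm\gamma+O(\epsilon^{4m}),\qquad\dot z_l=O(\epsilon^{4m})\quad(l\ne i).$$
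So outside its own core, $z_i$ changes in total by $O(\epsilon^{4m}a+\epsilon^{-m}\eta)=O(\epsilon^{9m})$.

Inside its own core, $z_i$ moves towards $0$ at speed at least $\gamma/2$ whenever it is beyond the threshold. A single step changes it by $O(h)$. It is $O(\epsilon a)$ on entry, and the core is longer than $a/2$. Hence it is $O(\epsilon^{9m})$ on exit.

Consequently $Z(T_{k+1})=\sum z_iw(t_i)=O(\epsilon^{9m})$. The distance from $y(T_{k+1})$ to the base point of the child is
$$O(\epsilon^{9m}h)=O(\epsilon^{15m-2}s').$$
Since $15m-2>12m+1$, this is at most $\epsilon_{k+1}\eta_{k+1}s'$. So (6) holds for the child.

Given $\theta\in\Lambda$, choose an initial lane containing it, and take the open set
$$U=\Phi\bigl(\{0<t<\mu,\ |y-y_0|<\epsilon\eta s\}\bigr)\setminus E\qquad(k=k_0).$$
The argument above applies to all orbits starting in $U$. They stay near $p$ and satisfy $\psi<\rho$, if $k_0$ is large.

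Every step is much shorter than the next slot, so these orbits never reach time $T_\infty$. Hence $\sum\delta_n<\infty$, and each orbit converges. Since $\psi(x_n)\le\delta_n/\beta\to0$, the limit belongs to $E_0$. This also covers orbits which never complete some generation.

**Step 5: A single parameter.** If $\Lambda$ is one point, start with one lane. Replace each splitting rail by an idle rail, and keep only the child with the minus sign. Part 1) of Lemma 0.6 gives (7), and the rest of the proof is unchanged. There is now one rail over each slot, so $E_0$ is a convergent sequence with its limit.

To obtain an arc, extend the formula of each rail slightly beyond its slot. Join consecutive rails by a smooth cut-off within $\mu/2$ of their common time, using the smaller $\mu$ between two generations. This gives a graph $y=e(t)$.

In generation $k$ we still have $e-y_0=O(s)$. Also $|e^{(l)}|\le C_ls\mu^{-l}$ for each $l\ge1$. By (5), these bounds tend to $0$ as $k\to\infty$. So $e$ extends smoothly to $T_\infty$.

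The modified parts are at time distance at least $\mu/2\gg s$ from the cores. Thus the arc follows every rail, and Step 4 applies to it. ∎

We can now prove the main theorem.

**Theorem 0.8.** *Let $f\in C^\infty(\mathbb R^m)$ have a twisted point $p$. Let $\Omega$ be a neighbourhood of $p$ without critical points.*

*1) There is a compact set $E\subset\Omega$ of Hausdorff dimension $0$ with the following property. For every $(\alpha,\beta,\delta_0)$, there is a non-empty open set of initial points from which Backtracking GD on $\mathbb R^m\setminus E$ converges to points of $E$, and hence jams.*

*2) For hyperparameters fixed in advance, the same conclusion holds with $E\subset\Omega$ a convergent sequence with its limit. It also holds with $E\subset\Omega$ a $C^\infty$ arc.*

*Proof.* 1) Twisted points form an open set. Choose disjoint balls $B_i\subset\Omega\setminus\{p\}$ which are centred at twisted points and shrink to $p$. Choose an increasing compact exhaustion $\Lambda_i$ of $(0,1)\times(0,\infty)$.

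Apply Proposition 0.7 to $B_i$, $\Lambda_i$ and $\rho=1/i$, and call the resulting set $E_i$. Then $E=\{p\}\cup\bigcup E_i$ is compact and has Hausdorff dimension $0$.

Given the hyperparameters, choose $i$ so large that $(\beta,\delta_0)\in\Lambda_i$ and $1/i$ is below the threshold of Lemma 0.5. On the orbits given by the proposition, Backtracking GD agrees with the grid rule.

2) Use the last statement of Proposition 0.7, with $\rho$ from Lemma 0.5. ∎

The arc is of interest when $m\ge3$, since almost no gradient line then meets it. In the plane, the hypothesis on $f$ is exactly the right one.

**Corollary 0.9.** *Let $f\in C^\infty(\mathbb R^2)$. If some gradient line of $f$ is not straight, then $f$ has a twisted point and Theorem 0.8 applies.*

*If all gradient lines are straight, let $E$ be closed with $\mathcal H^1(E)=0$. Then for all $\alpha,\beta$ and almost every $\delta_0$, Backtracking GD jams only from a null set.*

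*Proof.* The first statement follows from Example 0.3. In the second case, the tail of a jammed sequence lies on one gradient line, which passes through the limit. The limit is in $E$. The gradient lines through $E$ form a null set, since $\mathcal H^2(\mathbb R\times E)=0$ and the flow is locally Lipschitz. Now apply part 3) of Lemma 0.5. ∎

Next we show that, for almost every $\delta_0$, a trap needs an accumulation point.

**Theorem 0.10.** *Let $f\in C^2(\mathbb R^m)$, and let $E$ be closed and discrete. For all $\alpha,\beta$ and almost every $\delta_0$, Backtracking GD on $\mathbb R^m\setminus E$ jams only from a null set.*

*Proof.* Fix a non-critical point of $E$ and move it to $0$. Let $A$ be the set of points whose orbits stay in $B(0,\rho)$ and converge to $0$. By Lemma 0.5, it suffices to show that $A$ is null for small $\rho$, and we may use the grid rule. Here $o(1)$ refers to $\rho\to0$.

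Write $\nabla f(0)=ge$, with $g>0$ and $|e|=1$. Put $u(x)=\langle x,e\rangle$ and $h_n=g\delta_n$. Along an orbit in $A$,
$$x_{n+1}=x_n-h_n\bigl(e+O(|x_n|)\bigr).$$
Summing over the tail shows that $u_n=u(x_n)$ decreases to $0$, and that
$$|x_n|=(1+o(1))u_n,\qquad x_n-u_ne=O(u_n^2).$$
The grid rule gives
$$\beta/2-o(1)\le h_n/u_n\le1/2+o(1).\tag{8}$$

We claim that each $x\in A$ has $O(u(x)^{-2})$ ancestors in $A$, that is, points whose orbits pass through $x$. The maps $\mathrm{id}-\delta\nabla f$ which occur are injective on $B(0,\rho)$. So an ancestor is determined by its sequence of learning rates.

*Case $\beta\ge1/2$.* By (8), a step which ends at $x$ satisfies
$$\frac{\beta}{2-\beta}-o(1)\le\frac h{u(x)}\le1+o(1).$$
Since $(2-\beta)/\beta<\beta^{-2}$, the point $x$ has at most two parents $x'$. Each satisfies $u(x')/u(x)\ge4/3-o(1)$. If there are two, one of them satisfies $u(x')/u(x)\ge5/3-o(1)$. As $(3/4)^2+(3/5)^2<0.95$, we get
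$$\sum_{x'}u(x')^{-2}\le0.95\,u(x)^{-2}.$$
Summing over all generations of ancestors, and using $u\le1$, proves the claim.

*Case $\beta<1/2$.* Since $\psi=(1+o(1))u/(2g)$, inequality (8) shows that $\psi$ decreases along orbits. So the learning rates are non-increasing, and their sequence is determined by how often each value is used.

A value $h$ is used only when $2-o(1)\le u/h\le2/\beta+o(1)$, and each use lowers $u$ by $(1+o(1))h$. Its number of uses thus has at most $2/\beta+o(1)<\beta^{-2}$ possible values, including zero. At most $\log u(x)/\log\beta+O(1)$ values of $h$ can occur before $x$. This proves the claim.

For small $\tau>0$, every orbit from $A\cap\{u>\tau\}$ visits the set
$$S_\tau=A\cap\{\tau/3<u\le\tau\}.$$
This set has measure $O(\tau^{2m-1})$. Since $\sum\delta_n=O(\rho)$, each composition of steps along such an orbit has Jacobian at least $1/2$.

Partition $A\cap\{u>\tau\}$ according to the learning rates used before the first visit, and change variables on each piece. By the claim,
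$$|A\cap\{u>\tau\}|=O(\tau^{-2}\tau^{2m-1}).$$
Letting $\tau\to0$ gives $|A|=0$. ∎

Finally, the bound $r/2$ on the steps does not by itself force jamming. It is enough to measure steps by their quasihyperbolic length, in the sense of Gehring and Palka [GP]. For a non-critical $x\in X$, put $\nu=-\nabla f/|\nabla f|$ and define $\ell(x)$ by
$$\int_0^{\ell(x)}\frac{ds}{r(x+s\nu(x))}=\frac1{10}.\tag{9}$$
Since $r$ is $1$-Lipschitz, we have $r/11\le\ell\le r/9$.

**Theorem 0.11.** *Let $f\in C^2(\mathbb R^m)$ with $\|\nabla^2f\|\le L$, and let $0<\delta_0\le1/(100L)$. Let $E$ be closed with $\mathcal H^{m-1}(E)=0$. Then the iteration*
$$x\mapsto x+\min\{\ell(x),\ \delta_0|\nabla f(x)|\}\,\nu(x),$$
*which is defined to fix critical points, jams only from a null set.*

*Proof.* Put $S=\mathrm{id}+\ell\nu$. On the open set where $\ell<2\delta_0|\nabla f|$, we have $\ell\|D\nu\|\le1/50$. By (9), the local Lipschitz constant of $\ell$ there is at most
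$$r(Sx)\int_0^\ell\frac{1+s\|D\nu\|}{r(x+s\nu)^2}\,ds<\frac14.$$
So $S-\mathrm{id}$ is locally $\frac12$-Lipschitz there. Both branches of the iteration are thus locally bi-Lipschitz, and pull null sets back to null sets.

A jammed sequence converges to a point of $E$. It therefore suffices to treat orbits which stay in a small ball $B$ about a non-critical point of $E$. On $B\setminus E$ the iteration is $S$. Extended by zero on $E$, the map $S-\mathrm{id}$ is $\frac12$-Lipschitz on $B$. Hence $S$ is injective on $B$.

Let $x\in B\setminus E$ be a point where $\ell$ is differentiable, and put $\xi=(I+\ell D\nu)^{-1}\nu$. Then
$$\det DS=\det(I+\ell D\nu)\,(1+\partial_\xi\ell).$$
Replace $x$ by $x+\sigma\xi$ in (9). The point of integration becomes $x+(s+\sigma)\nu(x)+O(\sigma\ell)+o(\sigma)$. Near the segment, $1/r$ has Lipschitz constant $O(r^{-2})$. Letting $\sigma\to0$, we obtain
$$\frac{1+\partial_\xi\ell}{r(Sx)}-\frac1{r(x)}=O(1),\qquad\text{so}\qquad\det DS=(1+O(\ell))\frac{r(Sx)}{r(x)}.$$

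Since $\nu$ is nearly constant on $B$, some linear function increases by at least $\ell/2$ at each step. Thus $\sum\ell(x_n)=O(1)$ along orbits in $B$. On these orbits, all iterates $S^n$ therefore preserve the measure $d\omega=dx/r$ up to a bounded factor.

Let $A$ be the set of points of a tiny ball $D\Subset B\setminus E$ whose orbits stay in $B$ and converge to a point of $E$. If $D$ is small enough, these orbits never return to $D$. By injectivity, the sets $S^nA$ are disjoint.

For $e\in E$ and $\rho<\operatorname{dist}(D,E)/4$, let $A'\subset A$ consist of the points whose limits lie in $B(e,\rho)$. Each step has length at most $|x-e|/9$. So an orbit from $A'$ first enters $B(e,4\rho)$ outside $B(e,3\rho)$. Its steps from points of $B(e,4\rho)$ therefore have total length at least $\rho$. Integrating over $A'$ gives
$$\rho\,\omega(A')\le C\sum_n\int_{S^nA\cap B(e,4\rho)}\ell\,d\omega\le C|B(e,4\rho)|.$$
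Thus $\omega(A')=O(\rho^{m-1})$. Since $\mathcal H^{m-1}(E)=0$, covering $E$ by such balls gives $\omega(A)=0$. Countably many balls $B$ and $D$ suffice. ∎

## 0.5. Conclusions and interesting open questions

Small Hausdorff dimension of the deleted set does not remove the divergence alternative of [T2], even for strongly convex polynomials and random hyperparameters. For almost every $\delta_0$, finite sets cause jamming only from a null set. For functions with bounded Hessian, the rule (9) extends this to all closed $\mathcal H^{m-1}$-null sets.

Our trapped open sets are very small, and we make no claim about how often jamming occurs in computations. The following questions remain open.

**Question 1.** Can one countable closed set cause jamming from a set of positive measure, for a set of pairs $(\beta,\delta_0)$ of positive measure?

**Question 2.** Let $f$ be a polynomial, and let $E$ be closed and semialgebraic of codimension at least two. Does jamming have probability zero for almost every $\delta_0$? Our arc is only $C^\infty$, and has contact of infinite order with a gradient line.

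**Question 3.** For $m\ge3$, a quadratic function has no twisted points, since $[V,W]=0$. Does the conclusion of Theorem 0.8 still hold for positive definite quadratics with distinct eigenvalues?
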